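# Langevin Dynamics on a Pilot Sample Reveals the Learning Curve up to $n\log^2 n$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether to collect more data requires predicting, from $n$ labeled examples, the test error that would be reached with $m\gg n$ examples. We determine how far such a prediction can go for kernel ridge regression, under a fourth-moment condition and with no parametric model for the learning curve. For features of unit trace and a unit penalty, the minimax error is $n^{-\Theta(\sqrt{n/m})}$, so consistent prediction is possible exactly when $m=o(n\log^2n)$. Under a capacity condition with exponent $\alpha$, the horizon is $n(\log n)^{2/\alpha}$. The estimator uses a soft rank of the Hessian, which the expected loss of Langevin dynamics also reveals. We also show that, in dimension a large constant multiple of $n$, the noise variance of a linear model with an unknown covariance of condition number $\chi$ has minimax error $n^{-\Theta(1/\sqrt\chi)}$.

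## Introduction

A learning curve gives the test error of a method as a function of the number of training examples. Data collection is often planned by measuring the beginning of this curve on a pilot sample and extending it with a fitted formula, usually a power law (Cortes et al. 1993; Viering and Loog 2023). Such a forecast relies on the chosen formula. To our knowledge, it has remained open how far the pilot sample itself determines the curve, even for ridge regression.

The obstacle is spectral. With $m$ examples, ridge regression learns along eigenvectors of the Hessian that cannot be located from $n\ll m$ examples. A forecast must count these directions and measure the signal they carry without finding them.

Bar, Mulayoff, Michaeli, and Talmon (2024) showed how to count directions without finding them. They proved that the expected loss of suitably preconditioned Langevin dynamics (LD) is proportional to the Hessian rank, and they interpreted the dynamics as a filter on the spectrum.

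In this paper, we use related spectral filters to settle the extrapolation problem. With weight decay, the expected loss on the pilot sample gives a soft rank. This number tells us which filter of the *population* Hessian the run has applied. No single run resolves the eigenvalues that matter at size $m$, but a signed combination of $O(\log n)$ runs improves the resolution by a factor of $\log^2n$. We prove that no estimator improves on this factor, even for Gaussian data.

We then show that without a moment condition, prediction already fails at $m=32n$. Finally, we apply the same tools to the estimation of unexplained variance.

## Langevin Dynamics on a Pilot Sample

Let $z=(x,y)\in\mathbb R^p\times\mathbb R$, let $\Sigma=\mathbb E zz^\top$, and let $\mathcal L(\theta)=\mathbb E(y-\theta^\top x)^2$. Up to a factor of two, the Hessian is $H=\mathbb Exx^\top$, with eigenvalues $h_i$. The dimension $p$ is arbitrary. Our estimator depends only on the Gram matrix and the labels, so $x$ may be a kernel feature vector. Define

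$$
D(\kappa)=\sum_i\frac{h_i}{h_i+\kappa},\qquad F(\kappa)=\min_\theta\big\{\mathcal L(\theta)+\kappa\|\theta\|^2\big\},\qquad S(\kappa)=\frac{F(\kappa)}{\kappa}.
$$

We call $D$ the soft rank. Let $\mathcal E=\min\mathcal L$ be the unexplained variance. Let the measure $\nu$ put mass $\mathcal E$ at zero and mass $(\mathbb E\,y\,v_i^\top x)^2/h_i$ at each $h_i>0$, where $v_i$ is the corresponding unit eigenvector. Then $\nu$ has total mass $\mathbb Ey^2$, and

$$
S(\kappa)=\int\frac{d\nu(u)}{u+\kappa}. \tag{1}
$$

Thus both $D$ and $S$ are Stieltjes transforms of positive measures on $[0,\infty)$.

Fix $\alpha\ge1$ and $K\ge2$. The class $\mathcal P$ consists of the distributions with $0<\mathbb Ey^2\le1$ that satisfy

$$
D(\kappa)\le\kappa^{-1/\alpha}\quad\text{for all }\kappa>0, \tag{A1}
$$

$$
\operatorname{Var}(z^\top Az)\le K\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\quad\text{for all symmetric }A. \tag{A2}
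$$

Condition (A1) is the usual capacity condition (Caponnetto and De Vito 2007). It holds with $\alpha=1$ whenever $\mathbb E\|x\|^2\le1$. Condition (A2) holds for centered Gaussians, and for linear images of independent standardized variables with bounded fourth moments. Throughout, the positive constants $c,C$ depend only on $\alpha$ and $K$, and all sample sizes exceed such a constant.

The learning curve $R(m,\lambda)$ is the expectation of $\mathcal L$ at the minimizer of $\frac1m\sum_{i\le m}(y_i-\theta^\top x_i)^2+\lambda\|\theta\|^2$. We wish to estimate it from $n$ i.i.d. examples in the range

$$
m^{-\alpha}\le\lambda\le n^{-\alpha},\qquad\text{and we write}\quad t=\frac1{\lambda n^\alpha}\ge1. \tag{2}
$$

The main case is $\lambda=m^{-\alpha}$, where $t=(m/n)^\alpha$. For $\alpha=1$, this is Gaussian process regression with unit noise parameter.

Hats denote the quantities above for the empirical distribution. Consider LD with weight decay $\rho>0$ and any preconditioner $G\succ0$:

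$$
d\theta_\tau=-G\,\nabla\big(\hat{\mathcal L}(\theta_\tau)+\rho\|\theta_\tau\|^2\big)\,d\tau+\sigma G^{1/2}dW_\tau .
$$

This is an Ornstein–Uhlenbeck process. Its stationary law is Gaussian, centered at the ridge solution $\hat\theta$, with covariance $\frac{\sigma^2}4(\hat H+\rho I)^{-1}$. Hence, given the sample,

$$
\lim_{\tau\to\infty}\frac4{\sigma^2}\Big(\mathbb E\hat{\mathcal L}(\theta_\tau)-\hat{\mathcal L}(\hat\theta)\Big)=\hat D(\rho). \tag{3}
$$

As $\rho\to0$, this becomes the rank identity of Bar et al. (2024). The regularized objective at the stationary mean equals $\rho\hat S(\rho)$. A run therefore supplies two readings, $\hat D(\rho)$ and $\hat S(\rho)$. We use their exact values, which can also be computed from the Gram matrix.

## Analyzing the Expected Loss

We first identify what these readings measure in the population. All proofs are in the appendices. For $\rho\ge N^{-\alpha}$, let $\kappa_N(\rho)$ be the unique positive solution of

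$$
1-\frac\rho\kappa-\frac{D(\kappa)}N=0. \tag{4}
$$

**Proposition 1 (Sample readings and population curves).** *Consider $N$ examples from a distribution in $\mathcal P$. Let $\rho\ge N^{-\alpha}$ and $\kappa=\kappa_N(\rho)$. Then*

$$
\mathbb E|\hat D(\rho)-D(\kappa)|\le C\sqrt N,\qquad \mathbb E|\hat S(\rho)-S(\kappa)|\le CS(\kappa)/\sqrt N .
$$

By (4), $\kappa\approx\rho/(1-\hat D(\rho)/N)$. So the expected loss in (3) reveals both the population soft rank and the scale at which it was measured. The same two curves determine the test error at larger sample sizes. Put

$$
B(\kappa)=-\kappa^2S'(\kappa)=\int\frac{\kappa^2\,d\nu(u)}{(u+\kappa)^2},\qquad D_2(\kappa)=(\kappa D(\kappa))'=\sum_i\frac{h_i^2}{(h_i+\kappa)^2}.
$$

**Proposition 2 (Test error).** *For a distribution in $\mathcal P$, $\lambda\ge m^{-\alpha}$ and $\kappa=\kappa_m(\lambda)$,*

$$
\left|R(m,\lambda)-\frac{B(\kappa)}{1-D_2(\kappa)/m}\right|\le CF(\lambda)\,m^{-1/4}.
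$$

The formulas in these two propositions are known (see Related Work). We prove them because we need these error bounds under (A1) and (A2) alone.

### The Filter Revealing Small Eigenvalues

The pilot gives access to $\kappa\gtrsim n^{-\alpha}$, whereas Proposition 2 requires $\kappa\asymp n^{-\alpha}/t$. We bridge this gap by combining filters. Set

$$
\kappa_0=4(2/n)^\alpha,\qquad k=\lceil(\log n)/32\rceil,\qquad \kappa_j=\kappa_0(1+j/k)\quad(1\le j\le k),
$$

and consider the Chebyshev–Markov rational function

$$
T(u)=\frac{\prod_{j=1}^k(\sqrt{\kappa_j}+\sqrt{-u})^2+\prod_{j=1}^k(\sqrt{\kappa_j}-\sqrt{-u})^2}{2\prod_{j=1}^k(\kappa_j+u)} .
$$

For $0<\kappa\le\kappa_0/2$, define the weights

$$
c_j(\kappa)=\frac{\prod_{l=1}^k(\sqrt{\kappa_l}+\sqrt{\kappa_j})^2}{2\,T(-\kappa)\,(\kappa_j-\kappa)\prod_{1\le l\le k,\;l\ne j}(\kappa_l-\kappa_j)} .
$$

**Proposition 3 (Combining filters).** *For $0<\kappa\le\kappa_0/2$, we have $\sum_j|c_j(\kappa)|\le44^k$ and*

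$$
\sum_{j=1}^k\frac{c_j(\kappa)}{u+\kappa_j}=\frac1{u+\kappa}\left(1-\frac{T(u)}{T(-\kappa)}\right). \tag{5}
$$

*Moreover, $|T(u)/T(-\kappa)|\le2e^{-k\sqrt{2\kappa/\kappa_0}}$ for all $u\ge0$.*

Thus $k$ runs improve the resolution by a factor of order $k^2$, and amplify the statistical error by at most $44^k$. Since that error is polynomially small, we can afford $k\asymp\log n$.

### The Extrapolation Horizon

The following two theorems are our main results.

**Theorem 1 (Predicting the learning curve).** *For every distribution in $\mathcal P$, with probability at least $1-Cn^{-1/8}$, the outputs of Algorithm 1 below satisfy*

$$
|\tilde R-R(m,\lambda)|+|\tilde F-F(\lambda)|\le C\,F(\lambda)\,n^{-c/\sqrt t}
$$

*simultaneously for all $(m,\lambda)$ in the range (2).*

Here $F(\lambda)\le1$ is the best regularized risk in the population. The bound therefore remains informative when the learning curve decays to zero at the same rate as $F$.

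**Theorem 2 (Matching lower bound).** *There is a constant $t_0$ with the following property. For every $(m,\lambda)$ in (2) with $t\ge t_0$, and every estimator $\tilde R$ based on $n$ examples, some centered Gaussian distribution in $\mathcal P$ satisfies*

$$
\Pr\Big(|\tilde R-R(m,\lambda)|\ge c\,n^{-C/\sqrt t}\Big)\ge\frac13 .
$$

*The same holds for estimators of $F(\lambda)$.*

The lower bound covers every use of the pilot data, including every method of curve fitting. Substituting $t=(m/n)^\alpha$ in the two theorems gives the horizon.

**Corollary 1 (Horizon).** *Let $m=m(n)\ge n$. Then $R(m,m^{-\alpha})$ can be estimated consistently, uniformly over $\mathcal P$, if and only if*

$$
m=o\big(n(\log n)^{2/\alpha}\big).
$$

### Heavy-Tailed Features

Condition (A2) cannot be replaced by boundedness of the data.

**Proposition 4 (No distribution-free extrapolation).** *Let $m\ge32n$. For every estimator based on $n$ examples, there is a distribution with $\|x\|=1$ and $|y|\le1$ on which its error for $R(m,1/m)$ is at least $1/8$ with probability at least $3/8$.*

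## Application to Learning Curve and Noise Estimation

### Algorithm

For $\kappa\in[\kappa_0/2,2\kappa_0]$, a *reading at scale $\kappa$* is obtained as follows. Tune the weight decay until $\rho/(1-\hat D(\rho)/n)=\kappa$, and record $\hat D_\kappa=\hat D(\rho)$ and $\hat S_\kappa=\hat S(\rho)$. The left side is increasing in $\rho$, so bisection suffices. If there is no solution, record zeros.

> **Algorithm 1: Learning curve extrapolation**
>
> **Input:** $n$ examples and a target $(m,\lambda)$.
>
> 1. Take readings at the scales $\kappa_1,\dots,\kappa_k$.
> 2. Set $\tilde D(\kappa)=\sum_jc_j(\kappa)\hat D_{\kappa_j}$ and $\tilde S(\kappa)=\sum_jc_j(\kappa)\hat S_{\kappa_j}$.
> 3. Let $\tilde\kappa$ minimize $|1-\lambda/\kappa-\tilde D(\kappa)/m|$ over $[\lambda,2^\alpha\lambda]$.
> 4. With $\eta=\exp(-\frac k2\sqrt{\lambda/\kappa_0})$ and $\kappa^+=(1+\eta)\tilde\kappa$, set
> $$\tilde B=\frac{\tilde\kappa\,(\tilde S(\tilde\kappa)-\tilde S(\kappa^+))}\eta,\qquad \tilde D_2=\frac{(1+\eta)\tilde D(\kappa^+)-\tilde D(\tilde\kappa)}\eta .$$
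> 5. Return $\tilde R=\tilde B/\max\{1-\tilde D_2/m,\,2^{-\alpha}\}$ and $\tilde F=\lambda\tilde S(\lambda)$.

Only the first step uses the data, and it does not depend on the target.

### Unexplained Variance

The same readings estimate $\mathcal E$. In a well-specified linear model, this is the noise variance.

**Theorem 3 (Noise variance with unknown covariance).** *Fix $\gamma\ge17$ and let $p=\lceil\gamma n\rceil$. Consider the distributions that satisfy (A2), $0<\mathbb Ey^2\le1$ and $I/\chi\preceq H\preceq I$. Constants may now depend on $\gamma$.*

1. *For every $\chi\ge1$, some estimator of $\mathcal E$ has error at most $Cn^{-c/\sqrt\chi}$ with probability at least $1-Cn^{-1/8}$.*
2. *For $\chi$ above a constant, every estimator has error at least $cn^{-C/\sqrt\chi}$ with probability at least $1/3$ on some Gaussian distribution in this class.*

Hence the rate is polynomial for every fixed condition number, but it is slower than $n^{-1/2}$ once that number is large. Consistent estimation is possible exactly when $\chi=o(\log^2n)$.

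## Related Work

The closest results concern estimating learnability. Dicker (2014) estimates the noise variance when the covariance is known or structured. Verzelen and Gassiat (2018) show that with an unknown covariance, consistency is impossible for $p\ge n^{1+\delta}$.

Kong and Valiant (2018) attain a fixed accuracy $\epsilon$ from $p^{1-\Theta(\sqrt\epsilon)}$ examples when the covariance and the coefficients have bounded norm. They need fewer examples for a bounded condition number, and they give lower bounds. Their filters are polynomials on $[0,\|H\|]$. Resolving eigenvalues of size $\lambda$ then requires degree about $\sqrt{\|H\|/\lambda}$, which can be a power of $n$ in the range (2). Our rational filters have logarithmic degree for every spectrum in $\mathcal P$, and they predict the error at a finite future sample size. Theorem 3 adds the dependence on $n$ and $\chi$ in proportional dimension.

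The risk formula of Proposition 2 appears in Bordelon, Canatar, and Pehlevan (2020) and Jacot et al. (2020). Dimension-free proofs, with sharper rates under stronger concentration assumptions, are due to Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). These formulas take the population spectrum as input.

The conversion between $\rho$ and $\kappa$ underlies data-driven estimates of the risk at the available sample size (Jacot et al. 2020; Wei, Hu, and Steinhardt 2022). It is also the Marchenko–Pastur relation that El Karoui (2008) inverts. Recent forecasting methods use pairwise pilot statistics or contextual information (arXiv:2612.50236; arXiv:2612.07730). We know of no minimax horizon in these lines of work.

Our question is modeled on the unseen species problem, whose horizon is $n\log n$ (Orlitsky, Suresh, and Wu 2016). Balancing approximation against noise amplification is standard in analytic extrapolation (Demanet and Townsend 2019), and the function $T$ is classical (Borwein and Erdélyi 1995). The proofs also use leave-one-out resolvents (Silverstein and Bai 1995), lower-tail arguments (Koltchinskii and Mendelson 2015), and moment-matched priors (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2016). In our lower bound, all informative features hide behind one shared block of irrelevant features. This reduces the comparison to a single feature and avoids losing logarithmic factors.

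## Conclusions

The expected loss of LD on a pilot sample measures the population soft rank with polynomial accuracy. Logarithmically many runs predict the learning curve of ridge regression up to $n(\log n)^{2/\alpha}$ examples, and no method goes further uniformly over $\mathcal P$. The exponent of the minimax error is determined up to constant factors. We have not determined its sharp constant, or the horizon for kernels that violate (A2), beyond the negative result of Proposition 4.

## A. Proofs

### A.1 Proof of Proposition 1

We write $O_2(\delta)$ for a random variable of $L^2$ norm at most $C\delta$. Condition (A2) is preserved by linear maps, and it implies $\mathbb E(v^\top z)^4\le(K+1)(v^\top\Sigma v)^2$.

We treat the label as one more coordinate. Put

$$
f=F(\rho),\quad \Lambda=\operatorname{diag}(\rho I,f),\quad w_i=(\Sigma+\Lambda)^{-1/2}z_i,\quad \Gamma=\mathbb Ew_iw_i^\top\prec I .
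$$

Cauchy interlacing for $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ gives, for every $s>0$,

$$
D(s\rho)\le\operatorname{Tr}\Sigma(\Sigma+s\Lambda)^{-1}\le D(s\rho)+1. \tag{6}
$$

In particular, $\operatorname{Tr}\Gamma\le N+1$. For a set $J$ of at most two indices, let

$$
Q_J=\Big(\frac1N\sum_{i\notin J}w_iw_i^\top+I-\Gamma\Big)^{-1},\qquad Q=Q_\emptyset .
$$

By Lemma 2, $\mathbb E\|Q_J\|^4\le C$.

**Leverages.** Let $q_i=w_i^\top Q_iw_i/N$ and $s=1+\mathbb Eq_1\in[1,C]$. By (A2), the variance of $q_1$ given the other examples is at most $K\|Q_1\|^2\operatorname{Tr}\Gamma/N^2$. Its conditional mean is $\operatorname{Tr}(\Gamma Q_1)/N$. Deleting example $i$ changes this mean by at most $\|Q_{1i}\|/N$, because $Q_{1i}-Q_1$ has rank at most one and lies between $0$ and $Q_{1i}$. The Efron–Stein inequality now gives

$$
1+q_1=s+O_2(N^{-1/2}). \tag{7}
$$

**The mean resolvent.** Let $\bar Q=(\Gamma/s+I-\Gamma)^{-1}$, so that $\|\bar Q\|\le s$. The resolvent identity and $Qw_1=Q_1w_1/(1+q_1)$ yield

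$$
\mathbb EQ-\bar Q=\left(\frac{\mathbb E[Q-Q_1]\,\Gamma}s+\mathbb E\Big[\Big(\frac1s-\frac1{1+q_1}\Big)Q_1w_1w_1^\top\Big]\right)\bar Q .
$$

Since $0\preceq Q_1-Q\preceq Q_1w_1w_1^\top Q_1/N$, we have $\|\mathbb E[Q-Q_1]\|\le C/N$. For the second term, test against two unit vectors and apply Cauchy–Schwarz, (7) and the fourth-moment bound. This gives $\|\mathbb EQ-\bar Q\|\le CN^{-1/2}$.

For a unit vector $a$, Efron–Stein also gives $\operatorname{Var}(a^\top Qa)\le\mathbb E(a^\top Q_1w_1)^4/N\le C/N$. Hence

$$
a^\top(Q-\bar Q)a=O_2(N^{-1/2}). \tag{8}
$$

Furthermore, by (6),

$$
s-1=\frac{\operatorname{Tr}\Gamma\bar Q}N+O(N^{-1/2})=\frac{sD(s\rho)}N+O(N^{-1/2}).
$$

So $s\rho$ solves (4) up to $O(N^{-1/2})$, and Lemma 1 gives

$$
s\rho=\kappa\,(1+O(N^{-1/2})). \tag{9}
$$

**The objective.** Let $e_y$ be the last basis vector. By Schur complements, $a=\sqrt{2f}\,(\Sigma+\Lambda)^{-1/2}e_y$ is a unit vector, and

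$$
a^\top Qa=\frac{2f}{\hat F(\rho)+f},\qquad a^\top\bar Qa=\frac{2f}{F(s\rho)/s+f}.
$$

As $F(s\rho)/s\le f$, it follows that

$$
|\hat F(\rho)-F(s\rho)/s|\le|a^\top(Q-\bar Q)a|\,(\hat F(\rho)+f).
$$

Let $\epsilon_i$ be the residuals of the population minimizer that defines $F(\rho)$. Then $\hat F(\rho)\le f+\frac1N\sum_i\epsilon_i^2$ and $\mathbb E\epsilon_i^4\le Cf^2$, so $\hat F(\rho)=O_2(f)$. Cauchy–Schwarz and (8) give $\mathbb E|\hat S(\rho)-S(s\rho)|\le CS(\rho)N^{-1/2}$. The claim about $S$ follows from (9) and Lemma 1.

**The soft rank.** Delete the $i$th summand from the empirical objective, keeping the factor $1/N$. Let $\hat\theta_i$ be the minimizer, $\hat F_i$ the minimum, and $r_i=y_i-\hat\theta_i^\top x_i$. For $v=(-\hat\theta_1,1)$,

$$
v^\top\Sigma v\le\|Q_1\|(\hat F_1+f)\le2f\|Q_1\|+\frac1N\sum_{i\ne1}\|Q_{1i}\|\,\epsilon_i^2 .
$$

Since $Q_{1i}$ is independent of $\epsilon_i$, the right side is $O_2(f)$. Since $r_1=v^\top z_1$ and $v$ is independent of $z_1$,

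$$
\mathbb Er_1^4\le Cf^2. \tag{10}
$$

Let $q_i^x=x_i^\top(\sum_{j\ne i}x_jx_j^\top+N\rho I)^{-1}x_i$. Block inversion gives $q_i-q_i^x=r_i^2/(N(\hat F_i+f))=O_2(1/N)$. Together with (7) and (9),

$$
\frac1{1+q_i^x}=\frac\rho\kappa+O_2(N^{-1/2}). \tag{11}
$$

Therefore $\hat D(\rho)=\sum_iq_i^x/(1+q_i^x)=N(1-\rho/\kappa)+O_2(\sqrt N)$. By (4), the main term is $D(\kappa)$. ∎

### A.2 Proof of Proposition 2

We use the notation of A.1 with $N=m+1$ and $\rho=m\lambda/N\ge N^{-\alpha}$, and we write $\bar\kappa=\kappa_N(\rho)$. Then $R(m,\lambda)=\mathbb Er_1^2$.

The training residual of example $i$ is $r_i/(1+q_i^x)$. By the envelope theorem, the training error equals $-\rho^2\hat S'(\rho)$. Put $\phi=\mathbb E\hat S$. Equations (10) and (11) give

$$
R(m,\lambda)=-\bar\kappa^2\phi'(\rho)+O(fN^{-1/2}).
$$

Let $\psi=S\circ\kappa_N$. Differentiating (4) gives $\kappa_N'=1/(1-D_2(\kappa_N)/N)$, which lies in $[1,2^\alpha]$. By Lemma 1, both $|\phi''|$ and $|\psi''|$ are at most $CS(\rho)/\rho^2$ on $[\rho,2\rho]$. On the same interval, Proposition 1 gives $|\phi-\psi|\le CS(\rho)N^{-1/2}$. Comparing difference quotients with step $\rho N^{-1/4}$ yields

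$$
|\phi'(\rho)-\psi'(\rho)|\le CS(\rho)N^{-1/4}/\rho .
$$

Hence

$$
R(m,\lambda)=\frac{B(\bar\kappa)}{1-D_2(\bar\kappa)/N}+O(fN^{-1/4}).
$$

Finally, $f\le F(\lambda)$, and $\bar\kappa$ solves (4) for the pair $(m,\lambda)$ up to $1/m$. By Lemma 1, replacing $(\bar\kappa,N)$ with $(\kappa_m(\lambda),m)$ costs $O(F(\lambda)/m)$. ∎

### A.3 Proof of Proposition 3

The numerator of $T$ is even in $\sqrt{-u}$. So $T$ is a rational function of $u$, bounded at infinity, with simple poles at the points $-\kappa_j$. The right side of (5) vanishes at infinity and has no pole at $-\kappa$. Its residue at $-\kappa_j$ is $c_j(\kappa)$. This proves (5).

Write $T=(\Pi+\Pi^{-1})/2$, where

$$
\Pi(u)=\prod_{j=1}^k\frac{\sqrt{\kappa_j}+\sqrt{-u}}{\sqrt{\kappa_j}-\sqrt{-u}} .
$$

For $u\ge0$ we have $|\Pi|=1$, so $|T|\le1$. Since $(1+a)/(1-a)\ge e^{2a}$ on $[0,1)$ and $\kappa_j\le2\kappa_0$, we have $\Pi(-\kappa)\ge e^{k\sqrt{2\kappa/\kappa_0}}$. This gives the bound on the ratio.

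Finally, $T(-\kappa)\ge1$ and $\kappa_j-\kappa\ge\kappa_0/2$, so

$$
\sum_j|c_j(\kappa)|\le\sum_{j=1}^k\frac{8^kk^{k-1}}{(j-1)!\,(k-j)!}=\frac{16^kk^k}{2\,k!}\le(16e)^k\le44^k. \qquad∎
$$

### A.4 Proof of Theorem 1

With probability at least $1-Ckn^{-1/4}$, the conclusion of Lemma 3 holds at all $k$ scales. We work on this event, which does not depend on $(m,\lambda)$.

Our choice of $k$ gives $44^kn^{-1/4}\le Cn^{-1/8}\le C\eta^2$. Integrate (5) against $\nu$ and against $\sum_ih_i\delta_{h_i}$. For $\lambda\le\kappa\le\kappa_0/2$ we have $S(\kappa_j)\le S(\kappa)$ and $D(\kappa)\le m$, and also $n\le m$. Hence

$$
|\tilde S(\kappa)-S(\kappa)|\le C\eta^2S(\kappa),\qquad|\tilde D(\kappa)-D(\kappa)|\le C\eta^2m. \tag{12}
$$

Taking $\kappa=\lambda$ gives $|\tilde F-F(\lambda)|\le C\eta^2F(\lambda)$.

All points used in Steps 3 and 4 lie in $[\lambda,2^{\alpha+1}\lambda]\subseteq[\lambda,\kappa_0/2]$. The true root $\kappa_m(\lambda)$ is feasible in Step 3. So, by (12), $\tilde\kappa$ solves (4) up to $C\eta^2$, and Lemma 1 gives $\tilde\kappa=\kappa_m(\lambda)(1+O(\eta^2))$.

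The two difference quotients in Step 4 have truncation errors $O(\eta F(\lambda))$ and $O(\eta m)$, by Lemma 1. The errors (12), divided by $\eta$, contribute the same orders. Thus

$$
|\tilde B-B(\kappa_m(\lambda))|\le C\eta F(\lambda),\qquad|\tilde D_2-D_2(\kappa_m(\lambda))|\le C\eta m .
$$

The true denominator is at least $2^{-\alpha}$, and $m^{-1/4}\le C\eta$. Proposition 2 therefore gives $|\tilde R-R(m,\lambda)|\le C\eta F(\lambda)$. Since $\lambda/\kappa_0=2^{-\alpha-2}/t$, we have $\eta\le n^{-c/\sqrt t}$. ∎

### A.5 Proof of Theorem 2

**The priors.** Let $M=16n$, $\ell=\lceil\sqrt n\rceil$, $p=M+\ell$ and $b=p^{-\alpha}$. Given $u_1,\dots,u_\ell\in(0,1]$ and an orthogonal matrix $U$, set

$$
x=\sqrt b\;U\big(\xi,\sqrt{u_1}\,g_1,\dots,\sqrt{u_\ell}\,g_\ell\big),\qquad y=\frac{g_0}{\sqrt2}+\frac1{\sqrt{2\ell}}\sum_{i=1}^\ell g_i ,
$$

where $\xi\in\mathbb R^M$ and $g_0,\dots,g_\ell$ are independent standard Gaussians. This distribution belongs to $\mathcal P$, since $D(\kappa)\le p\min(1,b/\kappa)\le\kappa^{-1/\alpha}$. The measure in (1) is

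$$
\nu=\frac12\delta_0+\frac1{2\ell}\sum_{i=1}^\ell\delta_{bu_i}. \tag{13}
$$

Let $\pi_0,\pi_1$ be probability measures, compactly supported in $(0,1]$, whose first $k'=\lceil3\log n\rceil$ moments agree. Under prior $\iota\in\{0,1\}$, the matrix $U$ is Haar distributed and the $u_i$ are i.i.d. from $\pi_\iota$.

**The priors are indistinguishable.** Let $X$ be the $n\times p$ design matrix and $\mathbf y$ the vector of labels. Because $U$ is Haar distributed, the conditional law of $X$ given $(XX^\top,\mathbf y)$ is the same under both priors. It therefore suffices to compare the laws of

$$
\Big(W+\sum_{i=1}^\ell u_i\mathbf g_i\mathbf g_i^\top,\ \ \frac{\mathbf g_0}{\sqrt2}+\frac1{\sqrt{2\ell}}\sum_{i=1}^\ell\mathbf g_i\Big).
$$

Here $W$ is an $n\times n$ Wishart matrix with $M$ degrees of freedom, and the $\mathbf g_i$ are independent standard Gaussian vectors.

Change the law of one $u_i$ at a time. In each step, the pair above is the sum of

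$$
\big(W+u_i\mathbf g_i\mathbf g_i^\top,\ \ \mathbf g_0/\sqrt2+\mathbf g_i/\sqrt{2\ell}\big)
$$

and an independent pair whose law does not change. The displayed pair consists of the Gram matrix and the rescaled labels of a sample from the law $P_{u_i}$ of Lemma 5. By that lemma and data processing, the total variation distance between the two laws of the data is at most

$$
C\ell\,\big(2^{-k'}+e^{-cn}\big)^{1/2}=o(1). \tag{14}
$$

**The targets are separated.** Let $\kappa_*\in[\lambda,2^\alpha\lambda]$ solve (4) for $(m,\lambda)$ and the spectrum that consists of $M$ copies of $b$. The remaining $\ell$ eigenvalues change $D/m$ and $D_2/m$ by at most $\ell/m\le Cn^{-1/2}$. By Lemma 1, Proposition 2 and (13),

$$
R(m,\lambda)=A_*\Big(\frac12+\frac1{2\ell}\sum_{i=1}^\ell\frac{a^2}{(u_i+a)^2}\Big)+O(n^{-1/4}),\qquad a=\frac{\kappa_*}b\le\frac{34^\alpha}t,
$$

where $A_*\in[1,2^\alpha]$ is deterministic.

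Choose $\pi_0,\pi_1$ by Lemma 4, with this $a$ and exponent $2$. The means of the main term under the two priors then differ by some

$$
\Delta\ge c\,e^{-2(k'+2)\sqrt a}\ge c\,n^{-C/\sqrt t}.
$$

By Chebyshev's inequality, under each prior $R(m,\lambda)$ lies within $Cn^{-1/4}$ of the corresponding mean with probability at least $0.99$. For $t\ge t_0$ we have $\Delta\ge cn^{-1/8}$, so this deviation is below $\Delta/4$.

An estimate with error below $\Delta/4$ then identifies the prior by the nearer mean. By (14), every test errs with average probability at least $1/2-o(1)$. So, for some distribution in the support of the priors, the estimation error is at least $\Delta/4$ with probability at least $1/3$.

For $F$, equation (13) gives $F(\lambda)=\frac12+\frac1{2\ell}\sum_i a/(u_i+a)$ with $a=\lambda/b$. The same argument applies with exponent $1$. ∎

### A.6 Proof of Proposition 4

Let $p=8n$. Under $P_0$, let $x$ be a uniformly random standard basis vector and $y=1$. If coordinate $j$ appears $N_j$ times among $m$ examples, ridge regression returns $\theta_j=N_j/(N_j+1)$. Hence

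$$
R(m,1/m)\le\mathbb E\frac1{1+N_1}\le\frac p{m+1}\le\frac14 .
$$

Under $P_1$, replace each example, with probability $1/(4n)$, by $x=(1,\dots,1)/\sqrt p$ and $y=0$. For any $\theta$ with average coordinate $\bar\theta$, Jensen's inequality gives

$$
\mathcal L(\theta)\ge\tfrac34(1-\bar\theta)^2+2\bar\theta^2\ge\tfrac6{11}.
$$

The two targets differ by more than $1/4$, while the laws of $n$ examples are within $1/4$ in total variation. The two-point testing bound completes the proof. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Replace $x$ by $x/\sqrt p$. Then (A1) holds with $\alpha=1$, and $\nu$ is supported on $\{0\}\cup[\kappa,\infty)$, where $\kappa=1/(\chi p)\le\kappa_0/2$. Put $\kappa_j'=\kappa_j-\kappa$. Evaluating (5) at $u-\kappa$ gives

$$
1-\sum_jc_j(\kappa)\frac u{u+\kappa_j'}=\frac{T(u-\kappa)}{T(-\kappa)} .
$$

The right side equals $1$ at $u=0$. For $u\ge\kappa$, its modulus is at most $2n^{-c/\sqrt\chi}$. Integrating against $\nu$ yields

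$$
\Big|\mathbb Ey^2-\sum_jc_j(\kappa)\big(\mathbb Ey^2-\kappa_j'S(\kappa_j')\big)-\mathcal E\Big|\le2n^{-c/\sqrt\chi}.
$$

Replace $\mathbb Ey^2$ by its sample mean and $S(\kappa_j')$ by its reading. By Chebyshev's inequality and Lemma 3, with the stated probability this adds an error of at most $C\,44^kn^{-1/4}\le Cn^{-1/8}$.

**Lower bound.** Use the priors of A.5 with $M=p-\ell\ge16n$, $b=1$, $a=1/(\chi-1)$ and exponent $1$. Replace $x$ by $(x+\sqrt a\,\xi')/\sqrt{1+a}$, where $\xi'$ is an independent standard Gaussian vector. The new covariance has its spectrum in $[1/\chi,1]$. The new unexplained variance equals $F(a)$ for the original distribution. Adding noise does not increase total variation, so the argument for $F$ in A.5 applies, with $\Delta\ge cn^{-C/\sqrt\chi}$. ∎

## B. Auxiliary Lemmas

**Lemma 1.** *Each $\phi\in\{D,D_2,S,B\}$ satisfies $\kappa|\phi'|\le2\phi$. Also $\kappa^2S''\le2S$, $B\le F$ and $D_2\le D$. The same holds for the empirical versions.*

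*Under (A1) and for $\rho\ge N^{-\alpha}$, the left side $g$ of (4) has a unique zero $\kappa_*\in[\rho,2^\alpha\rho]$, and*

$$
1-D_2(\kappa_*)/N\ge2^{-\alpha},\qquad|\kappa_*/\kappa-1|\le2^\alpha|g(\kappa)|\quad\text{for all }\kappa>0 .
$$

*Proof.* The first claims hold term by term in the defining sums and integrals. The function $g$ is strictly increasing, with $g(\rho)\le0$ and $g(2^\alpha\rho)\ge1-\frac12-\frac12=0$. Next, $1-D_2(\kappa_*)/N\ge1-D(\kappa_*)/N=\rho/\kappa_*$. Finally, since $D$ is nonincreasing, $|g(\kappa)|\ge|\rho/\kappa-\rho/\kappa_*|$. ∎

**Lemma 2.** *In the notation of A.1, $\mathbb E\|Q_J\|^4\le C$ whenever $|J|\le2$.*

*Proof.* Condition (A1) at $\kappa=2^\alpha$ gives $\|H\|\le2^\alpha$, and (1) gives $f\ge\rho\,\mathbb Ey^2/(\|H\|+\rho)$. So, deterministically,

$$
\|Q_J\|\le1+\|\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\|\le1+\|H\|/\rho+\mathbb Ey^2/f\le CN^\alpha .
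$$

For a constant $C_1\ge1$, let $V=\{v:v^\top\Sigma v=1,\ C_1v^\top\Lambda v\le1\}$. This set lies in the ellipsoid $v^\top(\Sigma+C_1\Lambda)v\le2$. By (6) and (A1), the Rademacher complexity of the linear functions indexed by $V$, on the examples outside $J$, is at most $C(C_1^{-1/\alpha}+1/N)^{1/2}$.

The function $\varphi(s)=\min\{s^2,2(K+1)\}$ is bounded and Lipschitz. The fourth-moment bound gives $\mathbb E\varphi(v^\top z)\ge1/2$ on $V$. Choose $C_1$ large. Symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-e^{-cN}$,

$$
\frac1N\sum_{i\notin J}(v^\top z_i)^2\ge\frac14\qquad\text{for all }v\in V .
$$

On this event, $\Sigma\preceq\frac4N\sum_{i\notin J}z_iz_i^\top+C_1\Lambda$, so $\|Q_J\|\le C_1+4$. Combining this with the deterministic bound proves the claim. ∎

**Lemma 3.** *Fix $\kappa\in[\kappa_0/2,2\kappa_0]$. With probability at least $1-Cn^{-1/4}$,*

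$$
|\hat D_\kappa-D(\kappa)|\le Cn^{3/4},\qquad|\hat S_\kappa-S(\kappa)|\le Cn^{-1/4}S(\kappa).
$$

*Proof.* Let $\rho_*=\kappa(1-D(\kappa)/n)$. By (A1), $D(\kappa)\le n/2$, so $\rho_*\ge\kappa/2\ge n^{-\alpha}$ and $\kappa_n(\rho_*)=\kappa$. Proposition 1 and Markov's inequality give the stated bounds for $\hat D(\rho_*)$ and $\hat S(\rho_*)$.

Let $\hat\kappa(\rho)=\rho/(1-\hat D(\rho)/n)$. On the same event, $\hat\kappa(\rho_*)=\kappa(1+O(n^{-1/4}))$. The function $\hat\kappa$ is the harmonic mean of the eigenvalues of $XX^\top/n+\rho I$, so $\hat\kappa'\ge1$ by Cauchy–Schwarz. Hence $\hat\kappa(\rho)=\kappa$ has a unique solution, equal to $\rho_*(1+O(n^{-1/4}))$. Lemma 1, applied to $\hat D\le n$ and $\hat S$, transfers the bounds to this solution. ∎

**Lemma 4.** *Let $a>0$, $j\in\{1,2\}$ and $\phi(u)=(a/(u+a))^j$. For every $k'\ge1$, there are probability measures $\pi_0,\pi_1$, compactly supported in $(0,1]$, whose first $k'$ moments agree and for which*

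$$
\int\phi\,d\pi_0-\int\phi\,d\pi_1\ge\tfrac1{16}\,e^{-2(k'+2)\sqrt a}.
$$

*Proof.* Let $E$ be the uniform distance on $[0,1]$ from $\phi$ to the polynomials of degree at most $k'$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm one annihilates these polynomials and integrates $\phi$ to $E$. Twice its positive and negative parts are probability measures with matching moments and gap $2E$. Pushing both forward by $u\mapsto u_0+(1-u_0)u$ preserves the matching, and keeps the gap above $E$ for small $u_0>0$. It remains to bound $E$ from below.

The map $u(\zeta)=-(1-\zeta)^2/(4\zeta)$ sends the unit circle onto $[0,1]$. Write $a=\sinh^2(\vartheta/2)$ with $\vartheta>0$, and put $\zeta_a=e^{-\vartheta}\ge e^{-2\sqrt a}$. Then

$$
\frac a{u(\zeta)+a}=\frac{(1-\zeta_a)^2\,\zeta}{(\zeta-\zeta_a)(1-\zeta_a\zeta)} .
$$

For any polynomial $P$ of degree at most $k'$, the function

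$$
(\phi-P)(u(\zeta))\;\zeta^{k'}\Big(\frac{\zeta-\zeta_a}{1-\zeta_a\zeta}\Big)^j
$$

is analytic on the closed unit disc. On the circle, its modulus is at most $\|\phi-P\|_\infty$. At $\zeta_a$, its value is $\zeta_a^{k'+j}/(1+\zeta_a)^{2j}\ge\zeta_a^{k'+2}/16$. The maximum principle gives $E\ge\zeta_a^{k'+2}/16$. ∎

**Lemma 5.** *Let $M\ge16n$ and $\beta^2=1/(\ell+1)$ with $\ell=\lceil\sqrt n\rceil$. For $u\in(0,1]$, let $P_u$ be the following law. Draw $v$ uniformly from the unit sphere of $\mathbb R^{M+1}$. Then draw $n$ independent vectors in $\mathbb R^{M+1}\times\mathbb R$ from $\mathcal N(0,I+A_v)$, where*

$$
A_v=(u-1)vv^\top+\beta\sqrt u\,(ve_y^\top+e_yv^\top).
$$

*If $\pi_0,\pi_1$ are compactly supported in $(0,1]$ and their first $k'$ moments agree, then*

$$
\operatorname{TV}\Big(\int P_u\,d\pi_0,\int P_u\,d\pi_1\Big)^2\le C\big(2^{-k'}+e^{-cn}\big).
$$

*Proof.* We have $\|A_v\|<1$. For symmetric $A$ with $\|A\|<1$, let $L_A$ be the likelihood ratio of $\mathcal N(0,I+A)^{\otimes n}$ with respect to the standard Gaussian law. Inner products below are in $L^2$ of that law.

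By Wick's formula, $L_A=\sum_jL_A^{(j)}$, where $L_A^{(j)}$ lies in the Hermite chaos of order $2j$ and is a homogeneous polynomial of degree $j$ in the entries of $A$. A Gaussian integral gives, for $|s|\le1$,

$$
\sum_js^j\langle L_A^{(j)},L_{A'}^{(j)}\rangle=\langle L_{sA},L_{A'}\rangle=\det(I-sAA')^{-n/2}. \tag{15}
$$

The average $\bar L_u^{(j)}=\mathbb E_vL_{A_v}^{(j)}$ is homogeneous of degree $j$ in $(u-1,\sqrt u)$. The symmetry $v\mapsto-v$ removes odd powers of $\sqrt u$, so it is a polynomial in $u$ of degree at most $j$. All terms with $j\le k'$ therefore cancel between the two mixtures. By Cauchy–Schwarz and Minkowski's inequality,

$$
\operatorname{TV}^2\le\sup_u\sum_{j>k'}\|\bar L_u^{(j)}\|^2 .
$$

By (15), $\|\bar L_u^{(j)}\|^2$ is the expected coefficient of $s^j$ in $\det(I-sA_vA_{v'})^{-n/2}$, for independent $v,v'$. Put $\omega=v^\top v'$. The nonzero eigenvalues of $A_vA_{v'}$ are among $\mu_+^2,\mu_-^2$, where $\mu_\pm$ are the eigenvalues of

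$$
\begin{pmatrix}(u-1)\omega&\beta\sqrt u\\ \beta\sqrt u\,\omega&0\end{pmatrix}.
$$

The trace and determinant of this real matrix, together with $2\beta^2\le1$ and $\beta^4\le1/n$, give

$$
\varsigma:=|\mu_+|^2+|\mu_-|^2\le(1-u)^2\omega^2+2u\beta^2|\omega|\le\min\{|\omega|,\ 2\omega^2+1/n\}.
$$

Expanding the logarithm of the determinant shows that its Taylor coefficients in $s$ are dominated in absolute value by those of $(1-s\varsigma)^{-n/2}$. We bound the sum of the latter over $j>k'$ in two cases.

If $|\omega|\le1/4$, evaluation at $s=2$ bounds the sum by

$$
2^{-k'}(1-2\varsigma)^{-n/2}\le2^{-k'}e^{4n\omega^2+2}.
$$

The even moments of $\omega$ are at most those of $\mathcal N(0,1/(M+1))$. Hence $\mathbb Ee^{4n\omega^2}\le(1-8n/(M+1))^{-1/2}\le\sqrt2$, and this case contributes at most $C2^{-k'}$.

If $|\omega|>1/4$, evaluation at $s=1$ bounds the sum by $(1-|\omega|)^{-n/2}\le2^{n/2}(1-\omega^2)^{-n/2}$. The density of $\omega$ is at most $\sqrt M(1-\omega^2)^{(M-2)/2}$. Since $M\ge16n$, this case contributes at most

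$$
2\sqrt M\;2^{n/2}\,(15/16)^{(M-n-2)/2}\le Ce^{-cn}. \qquad∎
$$
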